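# Adaptive and Accelerated Stochastic Optimization on Every Convex Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Momentum and adaptive scaling are expected to divide the work in smooth stochastic convex optimization: the first handles curvature, the second handles noise, and the two costs add. Existing results confirm this for prescribed families of preconditioners or mirror maps. We study the question on an arbitrary compact convex set, for Gaussian gradient noise of unknown covariance $\Sigma$. The statistical limit after $K$ gradient calls is then $w(\Sigma)/\sqrt K$, where $w(\Sigma)$ is the Gaussian width of the set. We prove that on every set of diameter $D$, one algorithm attains $LD^2/K^2+w(\Sigma)/\sqrt K$ for all $\Sigma$ at once, up to powers of $\log K$. The bound does not depend on the dimension, so it holds when $K$ is far too small to estimate $\Sigma$. We also prove that this fails if the covariance may change freely with the query point and $\Sigma$ is only an upper bound. The worst-case complexity is then the *product* of the deterministic and statistical complexities, up to constants. The adaptive algorithm is obtained by minimax duality and is not claimed to be computationally efficient.

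## 1 Introduction

We consider the problem
$$\min_{x\in\mathcal X}\ f(x):=\mathbb E[F(x,\xi)],$$
where $\mathcal X\subset\mathbb R^d$ is a compact convex set of diameter at most $D$, and $f$ is convex with an $L$-Lipschitz gradient. An algorithm sees $f$ only through stochastic gradients $\nabla_xF(x,\xi)$.

Lan [18] showed that accelerated stochastic gradient descent (ASGD) has error $O(LD^2/K^2+\sigma D/\sqrt K)$ when the gradient variance is at most $\sigma^2$. Deng, Cheng and Lan [8] proposed to improve the second term without damaging the first. Their method, A2Grad, combines two Bregman divergences. One is fixed and pays for smoothness. The other is a diagonal scaling in the style of AdaGrad [9], built from the noise alone. Their analysis assumes that this noise can be observed.

Later methods removed that assumption and weakened others. They include universal methods with scalar stepsizes [14, 16, 24], methods for a fixed mirror map [3], and methods with diagonal or structured preconditioners [10, 15, 17, 25]. All of them measure the noise in a norm, or a family of norms, chosen in advance. This choice matters. Levy and Duchi [19] showed that diagonal scaling is minimax optimal for quadratically convex orthosymmetric geometries, while linear preconditioning can lose a factor $\sqrt{d/\log d}$ on the $\ell_1$ ball.

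We ask whether the separation proposed in [8] is a property of the optimization problem itself, valid on every feasible set and with the best possible noise term. Our contributions are the following.

1. **The costs add when the noise is stationary.** On every $\mathcal X$, one algorithm attains $\tilde O(LD^2/K^2+w(\Sigma)/\sqrt K)$ for every Gaussian noise covariance $\Sigma$. It is given neither $\Sigma$ nor a bound on it, and $\tilde O$ hides only powers of $\log K$. Up to these factors, the noise term is optimal for each pair $(\mathcal X,\Sigma)$, even among algorithms that know $\Sigma$.

2. **The costs multiply when the noise is state dependent.** If the covariance is only bounded above by an unknown $\Sigma$, accuracy $\varepsilon$ requires $\Theta\big(\sqrt{LD^2/\varepsilon}\cdot w(\Sigma)^2/\varepsilon^2\big)$ calls in the worst case. This holds even for diagonal $\Sigma$ and in polynomial dimension. Plain minibatching is then optimal.

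Section 2 describes the model and the benchmark. Section 3 presents the method and its main guarantee. Section 4 treats the two kinds of noise, and Section 5 concludes. All proofs are in the Appendix.

**Notation.** The Euclidean norm is $\|\cdot\|$, and $\Pi_{\mathcal X}$ is the Euclidean projection. We write $x^*$ for a minimizer and $\pi_{1:t}$ for the first $t$ entries of a string $\pi$. Throughout, $L,D>0$.

## 2 Stochastic gradient descent and Gaussian width

A call at $x\in\mathcal X$ returns
$$G=\nabla f(x)+\delta,\qquad \delta\sim\mathcal N(0,\Sigma(x)),$$
with fresh randomness at each call. The map $\Sigma(\cdot)$ is continuous. A matrix $\Sigma$ is an *envelope* if $\Sigma(x)\preceq\Sigma$ for all $x\in\mathcal X$. An *instance* is a triple $I=(f,\Sigma(\cdot),\Sigma)$ in which $\Sigma$ is an envelope. It is *regular* if $\Sigma(x)\succ0$ for all $x$. The noise is *stationary* if $\Sigma(x)\equiv\Sigma$.

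The Gaussian width
$$w(\Sigma)=\mathbb E\max_{x\in\mathcal X}\langle Z,x\rangle,\qquad Z\sim\mathcal N(0,\Sigma),$$
is monotone and subadditive in $\Sigma$, and is unchanged when $\mathcal X$ is translated. An elementary Bayesian calculation shows that it limits every method.

**Proposition 1.** *Fix $\mathcal X$ and a stationary covariance $\Sigma$. Every algorithm making $K$ calls, even one that knows $\Sigma$, has expected error at least $(1-2^{-1/2})\,w(\Sigma)/\sqrt K$ on some linear objective.*

On the box $[-R,R]^d$ we have $w(\Sigma)=\sqrt{2/\pi}\,R\sum_i\sqrt{\Sigma_{ii}}$. Up to a constant, this is the noise coefficient of A2Grad with its parameter tuned. On a general set, the usual analysis with the best quadratic preconditioner gives the coefficient
$$\inf_{H\succ0}\ \max_{x\in\mathcal X}\|x-x_0\|_H\sqrt{\operatorname{tr}(H^{-1}\Sigma)}.$$
This is never below $w(\Sigma)$. For the $\ell_1$ ball with $x_0=0$ and identity covariance it equals $\sqrt d$, whereas the width is at most $\sqrt{2\ln 2d}$.

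Gaussian width also appears in the analysis of follow-the-perturbed-leader [2, 12]. This suggests using the noise itself as a perturbation, but the direct attempts meet three obstacles:

- A fresh perturbation at each step makes the iterates jump, which harms momentum. Averaging many perturbations, as in [13], uses many gradient calls.
- If a perturbation is reused, later gradients depend on it.
- Estimating $\Sigma$ in the matrix order takes at least $d$ samples in general.

The question is therefore: *can a method keep Nesterov's rate and reach the noise term $w(\Sigma)/\sqrt K$ on every set, without learning $\Sigma$?*

## 3 Adaptive ASGD on general convex sets

We first suppose that the algorithm can draw *probes*, meaning independent samples from $\mathcal N(0,\Sigma)$. Section 4 obtains them from the oracle. For an integer $n\ge2$, put
$$\ell=\lceil\log_2(12n)\rceil,\qquad r=2\ell+1 .$$

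Algorithm 1 is designed for an instance drawn from a known prior. Its conditional expectations are taken under that prior, given all data seen so far. It keeps the three sequences of ASGD, but each gradient step starts from the posterior mean of the solution.

---

**Algorithm 1: Posterior ASGD**

**Input:** a prior, $L$, $n$, and $x_0=\bar x_0\in\mathcal X$.

Let $G_0$ be the average of $n$ calls at $x_0$.

For $k=1,\dots,n$, with $\alpha_k=2/(k+1)$:

1. Set $\underline x_k=(1-\alpha_k)\bar x_{k-1}+\alpha_kx_{k-1}$, and call the oracle there to get $G_k$.
2. Set $m_k=\mathbb E[x^*\mid\text{data}]$.
3. Draw probes $W_k=(W_{k,1},\dots,W_{k,r})$, and then set $\hat g_k=\mathbb E[\nabla f(\underline x_k)\mid\text{data}]$.
4. Set $x_k=\Pi_{\mathcal X}\big(m_k-\frac{k}{12L}\hat g_k\big)$ and $\bar x_k=(1-\alpha_k)\bar x_{k-1}+\alpha_kx_k$.

**Output:** $\bar x_n$.

---

The following theorem is our main result. Its second part removes the prior.

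**Theorem 2.** *Let $\mathcal X$ be any compact convex set of diameter at most $D$.*

*(a) For every prior supported on finitely many regular instances, Algorithm 1 satisfies*
$$\mathbb E[f(\bar x_n)-f(x^*)]\le\frac{158\,\ell^2LD^2}{n^2}+\frac{26\,\ell\ \mathbb E\,w(\Sigma)}{\sqrt n}.$$

*(b) There is one randomized algorithm, depending only on $\mathcal X$, $L$ and $n$, that uses $2n$ calls and $nr$ probes, and whose output $\hat x\in\mathcal X$ satisfies*
$$\mathbb E[f(\hat x)-f(x^*)]\le\frac{160\,\ell^2LD^2}{n^2}+\frac{26\,\ell\,w(\Sigma)}{\sqrt n}$$
*on every instance.*

Some comments on the proof may help. Acceleration needs a sequence $x_k$ with small weighted regret and small total squared movement. The posterior mean moves little because it is a bounded martingale. The difficulty is the regret, which we control in three steps.

First, we construct a comparison point $v_k$ that sees one extra *ghost* probe, which is slowly refreshed as time passes. If the refreshment is correlated with the gradient noise, the regret of $v_k$ telescopes to a single Gaussian width. The regret is analytic in the correlation, so the bound extends to correlation zero at a logarithmic cost.

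Second, we replace the ghost by a unit linear combination of $r$ real probes and average over all such combinations. This preserves the regret and almost removes the Hermite components of degree above $2\ell$.

Third, we show that test functions of low degree can barely distinguish $v_k$ from $x^*$. It follows that the averaged point is close to $m_k$, so Step 4 can compete with it.

The ghost is related to the random playouts of [23]. The analytic step adapts Pisier's argument for the $K$-convexity constant [22], with smoothness of $f$ replacing his dimension-dependent bound. Passing from priors to worst-case guarantees is a familiar device in online learning [1, 5].

## 4 Stationary and state-dependent noise

### Stationary noise

The difference of two calls at the same point is pure noise. It supplies a probe whenever the noise at the starting point is representative.

**Corollary 3.** *Given $\mathcal X$, $x_0$, $L$, $\kappa\ge1$ and $K\ge48$, there is one algorithm making at most $K$ calls with the following property. Whenever $\Sigma(x)\preceq\kappa^2\Sigma(x_0)$ for all $x\in\mathcal X$,*
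$$\mathbb E[f(\hat x)-f(x^*)]\le C\left(\frac{LD^2\log^4K}{K^2}+\frac{\kappa\,w(\Sigma(x_0))\log^{3/2}K}{\sqrt K}\right),$$
*where $C$ is an absolute constant. The choice $\kappa=1$ covers all stationary covariances at once.*

For stationary noise, the second term matches Proposition 1 for every set and every covariance, up to the logarithm. The first term matches, again up to logarithms, the deterministic lower bound on Euclidean balls of large dimension [20]. No bound on $\|\nabla f\|$ is needed.

### State-dependent noise

If the envelope is known, an algorithm can generate its own probes, and Theorem 2 again gives the sum of the two rates. If it is unknown, the oracle can conceal the noise that will be met later. The next theorem shows that no method overcomes this.

**Theorem 4.** *Let $n,K\ge1$ be integers and $L,D,w>0$. There are a polytope $\mathcal X$ of diameter at most $D$, in dimension polynomial in $n$ and $\log(2K)$, and a finite family of instances on it with the following properties.*

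- *Each oracle has the form $\nabla_xF(x,\xi)$ with $F$ continuously differentiable, and has a diagonal envelope $\Sigma$ with $w(\Sigma)\le w$.*
- *Every randomized algorithm making $K$ calls, and given no probes, has on some instance of the family*
$$\mathbb E[f(\hat x)-f(x^*)]\ge10^{-3}\min\left\{\frac{LD^2}{n^2},\ w\sqrt{\frac nK}\right\}.$$

This bound is tight. Write $N=\sqrt{LD^2/\varepsilon}$ for the deterministic complexity and $M=w^2/\varepsilon^2$ for the statistical complexity.

**Corollary 5.** *Let $N\ge40$ and $M\ge1$. Consider algorithms that know $\mathcal X$, $L$ and a bound $w$ on the width of an envelope, but not the envelope itself. In the worst case over sets of diameter at most $D$, the number of calls needed for expected error $\varepsilon$ is $\Theta(NM)$. For stationary noise it is $\tilde O(N+M)$.*

**Remark.** Take $LD^2=wK^{3/2}$ and $n=\lceil K^{4/5}\rceil$. On the polytope of Theorem 4, stationary noise allows error $\tilde O(wK^{-1/2})$, while state-dependent noise forces error $\Omega(wK^{-1/10})$. The dimension is polynomial in $K$, so logarithms of $d$ or $K$ cannot close the gap. In particular, Corollary 3 cannot follow from any analysis that uses the noise only through upper bounds holding uniformly in $x$, as the standard analyses of adaptive methods do. This price of adaptivity differs from that of Carmon and Hinder [6], which concerns unknown scalar parameters. Here $L$, $D$ and $w$ are all known.

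## 5 Conclusion

For stationary Gaussian noise, the additive rate sought in [8] holds on every compact convex set, with the optimal noise term and with only logarithmic losses. For noise that changes freely below an unknown envelope, the sum becomes a product.

The positive result concerns oracle complexity, and the algorithm of Theorem 2(b) is not explicit. An efficient version, the removal of the logarithms, and the case of stationary non-Gaussian noise remain open.

## Appendix

### Proof of Theorems

We start with the standard inequality behind Nesterov's momentum (see [8, 18]). Put $A_k=k(k+1)/2$ and $g_k=\nabla f(\underline x_k)$.

**Lemma 6.** *For any $x_0,\dots,x_n\in\mathcal X$, with $\underline x_k$ and $\bar x_k$ formed as in Algorithm 1,*
$$A_n[f(\bar x_n)-f(x^*)]\le\sum_{k=1}^n\Big(k\langle g_k,x_k-x^*\rangle+L\|x_k-x_{k-1}\|^2\Big).$$

*Proof.* Since $\bar x_k-\underline x_k=\alpha_k(x_k-x_{k-1})$, smoothness and convexity give
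$$f(\bar x_k)\le(1-\alpha_k)f(\bar x_{k-1})+\alpha_k\big[f(x^*)+\langle g_k,x_k-x^*\rangle\big]+\tfrac{L\alpha_k^2}{2}\|x_k-x_{k-1}\|^2 .$$
Multiply by $A_k$ and sum, using $A_k(1-\alpha_k)=A_{k-1}$, $A_k\alpha_k=k$ and $A_k\alpha_k^2\le2$. ∎

**Setting for Theorem 2(a).** Translate so that $x_0=0$. Then $\|x\|\le D$ on $\mathcal X$. Draw $I$ from the prior, with a minimizer $x^*$ fixed for each instance. Put $\bar w=\mathbb E\,w(\Sigma)$, $g_0=\nabla f(x_0)$, and $\delta_k=G_k-g_k$ for $0\le k\le n$.

Let $\mathcal F_k$ be generated by the data up to and including $G_k$, and let $\mathcal F_{n+1}$ be generated by all the data. Thus $W_k$ is $\mathcal F_{k+1}$-measurable. Let $\mathcal G_k$ be generated by $\mathcal F_k$ and $I$. The martingale $m_k=\mathbb E[x^*\mid\mathcal F_k]$ satisfies
$$\sum_{k=1}^n\mathbb E\|m_{k+1}-m_k\|^2\le D^2. \tag{1}$$

The *ghost* $Z$ has law $\mathcal N(0,\Sigma)$ given $I$, and is independent of the data given $I$. For random vectors write $(u,v)=\mathbb E\langle u,v\rangle$ and $\|u\|_2^2=\mathbb E\|u\|^2$. For a function of $I$, the data and $Z$, we display only the last argument.

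With $I$ and the data fixed, a square-integrable function $h(Z)$ is the orthogonal sum of its Hermite components $h^{(p)}$, $p\ge0$, under $\mathcal N(0,\Sigma)$. We use two standard facts.

- **(H1)** If $Z,Z'\sim\mathcal N(0,\Sigma)$ are jointly Gaussian with cross-covariance $\lambda\Sigma$, then $\mathbb E[h^{(p)}(Z')\mid Z]=\lambda^ph^{(p)}(Z)$. This is Mehler's formula.
- **(H2)** If $Z,W\sim\mathcal N(0,\Sigma)$ are independent and $\rho^2+\sigma^2=1$, then $h^{(p)}(\rho Z+\sigma W)$ is an orthogonal sum of components of bidegree $(p-i,i)$ in $(Z,W)$. Component $i$ carries the fraction $\binom pi\rho^{2(p-i)}\sigma^{2i}$ of the squared norm.

Fix $\sigma=n^{-1/2}$ and $\rho=\sqrt{1-\sigma^2}$. Let $(Th)(z)$ be the average of $h(\rho z+\sigma W)$ over $W\sim\mathcal N(0,\Sigma)$, with $I$ and the data fixed. By (H1), $T$ is self-adjoint with spectrum in $[0,1]$. Let $P_k=\mathbb E[\,\cdot\mid\mathcal F_k,Z]$. Note that $P_k$ averages over $I$, while $T$ does not. Define
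$$v_{n+1}=x^*,\qquad v_k=P_kTv_{k+1}\quad(k=n,\dots,0).$$
For $k\le n$, the point $v_k$ is an $\mathcal X$-valued function of $Z$ and the data in $\mathcal F_k$.

For every $h$ we have $\|h-Th\|_2^2\le\|h\|_2^2-\|Th\|_2^2$ and $\|Th-P_kTh\|_2^2=\|Th\|_2^2-\|P_kTh\|_2^2$. Hence $\|v_{k+1}-v_k\|_2^2\le2(\|v_{k+1}\|_2^2-\|v_k\|_2^2)$, and
$$\sum_{k=1}^n\|v_{k+1}-v_k\|_2^2\le2D^2. \tag{2}$$

The next lemma bounds the regret of these points.

**Lemma 7.** $\displaystyle\sum_{k=1}^nk\,(g_k,v_k-x^*)\le13\,\ell\,n^{3/2}\bar w+\ell LD^2.$

*Proof.* **Step 1: an analytic family.** For $1\le k\le n$, draw $\delta_k'\sim\mathcal N(0,\Sigma-\Sigma(\underline x_k))$, independently of everything else given $I$ and $\underline x_k$. Put $\zeta_k=\delta_k+\delta_k'$. Given $\mathcal G_{k-1}$, the vectors $\zeta_k$ and $Z$ are independent with law $\mathcal N(0,\Sigma)$.

For $(\mathcal G_k,Z)$-measurable $h$, let $\bar h(\zeta,z)=\mathbb E[h\mid\mathcal G_{k-1},\zeta_k=\zeta,Z=z]$. For complex $|\lambda|<1$, let $S_\lambda$ multiply the Hermite component of degree $p$ in $\zeta$ by $\lambda^p$. Define
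$$(U_k^\lambda h)(y)=\mathbb E\big[(S_\lambda\bar h)(\zeta_k,Z)\ \big|\ \mathcal G_{k-1},\ \rho Z+\sigma\zeta_k=y\big],$$
and regard this as a random vector by setting $y=Z$. Given $\mathcal G_{k-1}$, the vector $\rho Z+\sigma\zeta_k$ has the same law as $Z$. The following properties result.

- $U_k^\lambda$ is a contraction on complex $L^2$, and is holomorphic in $\lambda$.
- It preserves the conditional mean given $\mathcal G_{k-1}$.
- For real $\lambda$ it is an averaging operator, by (H1). It then maps $\mathcal X$-valued functions to $\mathcal X$-valued functions.
- $U_k^0h=\mathbb E[Th\mid\mathcal G_{k-1},Z]$.

Since $Z$ has degree zero in $\zeta_k$, and $\zeta_k$ has degree one,
$$(Z,U_k^\lambda h)=\mathbb E\langle\rho Z+\sigma\zeta_k,S_\lambda\bar h\rangle=\rho\,(Z,h)+\sigma\lambda\,(\delta_k,h). \tag{3}$$
Here we used $(\delta_k',h)=0$, and pairings are extended bilinearly to complex vectors.

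For complex $|\eta|<1$, put $\lambda_k=\eta k\rho^{1-k}/(2n)$. As $\rho^{1-k}\le\sqrt e<2$, we have $|\lambda_k|\le|\eta|$. Define
$$v_n^\eta=v_n=P_nx^*,\qquad v_{k-1}^\eta=P_{k-1}U_k^{\lambda_k}v_k^\eta .$$
Then $v_k^\eta$ is holomorphic in $\eta$, $\|v_k^\eta\|_2\le D$, and $v_k^0=v_k$. For real $\eta$ it takes values in $\mathcal X$.

**Step 2: real $\eta$.** Backward induction gives $\mathbb E[v_k^\eta\mid\mathcal F_k]=m_k$. Thus $(G_j,v_k^\eta-x^*)=0$ for $j\le k$. Since $(\delta_j,x^*)=0$,
$$(g_j,v_k^\eta-x^*)=-(\delta_j,v_k^\eta)\qquad(0\le j\le k). \tag{4}$$
Let
$$R(\eta)=\sum_{k=1}^nk\,(g_k,v_k^\eta-x^*),\qquad R_0(\eta)=\sum_{k=1}^nk\,(g_0,v_k^\eta-x^*).$$
Each $P_k$ preserves the pairing with $Z$, and $(Z,v_n)=(Z,x^*)=0$. Iterating (3) and using (4) gives
$$(Z,v_0^\eta)=\sigma\sum_{k=1}^n\rho^{k-1}\lambda_k(\delta_k,v_k^\eta)=-\frac{\eta R(\eta)}{2n^{3/2}} .$$
For real $\eta$ we have $|(Z,v_0^\eta)|\le\bar w$, because $v_0^\eta\in\mathcal X$ and $Z$ is symmetric. Similarly $|(\delta_0,v_k^\eta)|\le\bar w/\sqrt n$, because $\delta_0$ has covariance at most $\Sigma/n$. Therefore
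$$|\eta R(\eta)|\le2n^{3/2}\bar w,\qquad|R_0(\eta)|\le n^{3/2}\bar w\qquad(-1<\eta<1). \tag{5}$$

**Step 3: the derivative at zero.** Let $\Psi(\eta)=\eta\,(R(\eta)-R_0(\eta))$. Since $\|g_k-g_0\|\le LD$, we have $|\Psi|\le2n^2LD^2$ on the unit disc. By Cauchy's estimates, each Taylor coefficient obeys the same bound.

Let $\Psi_{2\ell}$ be the Taylor polynomial of degree $2\ell$. On $[-\frac12,\frac12]$ it differs from $\Psi$ by at most $2n^2LD^24^{-\ell}\le LD^2/72$. By (5), it is bounded there by $3n^{3/2}\bar w+LD^2/72$.

Bernstein's inequality states that a polynomial $Q$ of degree at most $j$ satisfies $|Q'(0)|\le j\max_{[-1,1]}|Q|$. After rescaling, it yields
$$|R(0)-R_0(0)|=|\Psi_{2\ell}'(0)|\le4\ell\,\big(3n^{3/2}\bar w+LD^2/72\big).$$
Adding the bound on $R_0(0)$ from (5) proves the lemma. ∎

We now compare $v_k$ with $x^*$ against functions of low degree. Put $\Lambda(\varphi)^2=\sum_pp^2\|\varphi^{(p)}\|_2^2$.

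**Lemma 8.** *Let $1\le k\le n+1$, and let $\varphi\in L^2$ be $(\mathcal F_k,Z)$-measurable. Then*
$$|(v_k-x^*,\varphi)|\le D\,\Lambda(\varphi)/\sqrt n .$$

*Proof.* Set $\varphi_k=\varphi$ and, for $k\le j\le n$,
$$\varphi_{j+1}(z)=\tfrac12\big[\varphi_j(\rho z+\sigma W_{j,1})+\varphi_j(\rho z-\sigma W_{j,1})\big],\qquad e_j=\varphi_{j+1}-T\varphi_j .$$
Each $\varphi_j$ is $(\mathcal F_j,Z)$-measurable, and $\mathbb E[e_j\mid\mathcal G_j,Z]=0$. Hence $(v_j,e_j)=0$, and
$$(v_j,\varphi_j)=(Tv_{j+1},\varphi_j)=(v_{j+1},T\varphi_j)=(v_{j+1},\varphi_{j+1})-(v_{j+1}-v_j,e_j).$$
The mean of $\varphi_j$ given $I$ does not depend on $j$, so $(v_{n+1},\varphi_{n+1})=(x^*,\varphi)$. Summing over $j$ gives
$$(v_k-x^*,\varphi)=-\sum_{j=k}^n(v_{j+1}-v_j,e_j). \tag{6}$$

Apply (H2) to $\varphi_j$, conditionally on $\mathcal G_j$. The average over signs deletes the components with odd $i$, and those with $i=0$ sum to $T\varphi_j$. The degree in $Z$ never increases, so $\Lambda(\varphi_{j+1})\le\Lambda(\varphi_j)$.

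The remainder $e_j$ contains only components with $i\ge2$. A binomial variable with parameters $(p,\sigma^2)$ is at least 2 with probability at most $\binom p2\sigma^4$. Thus $\|e_j\|_2^2\le\Lambda(\varphi)^2/(2n^2)$. The claim follows from (6), (2) and the Cauchy–Schwarz inequality. ∎

Let $dc$ be the uniform probability measure on the unit sphere of $\mathbb R^r$. For $1\le k\le n$, define
$$u_k=\int v_k\Big(\sum_{i=1}^rc_iW_{k,i}\Big)\,dc .$$
This point lies in $\mathcal X$ and is $(\mathcal F_k,W_k)$-measurable. Given $\mathcal G_k$, each combination $\sum_ic_iW_{k,i}$ has the law of $Z$. Therefore
$$(g_k,u_k)=(g_k,v_k). \tag{7}$$

**Lemma 9.** $\displaystyle\sum_{k=1}^n\|u_k-m_k\|_2^2\le13\,\ell^2D^2.$

*Proof.* Fix $k$. Write $u_k-m_k=\psi(W_k)$, where the function $\psi$ is determined by $\mathcal F_k$, and put $J=\|u_k-m_k\|_2$. Let $\varphi=\psi(Z,W_{k,2},\dots,W_{k,r})$. It is $(\mathcal F_{k+1},Z)$-measurable, and $\|\varphi\|_2=J$.

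Both $\psi$ and the law of $W_k$ given $\mathcal G_k$ are invariant under orthogonal mixing of the $r$ probes. Hence
$$J^2=\mathbb E\langle v_k(W_{k,1})-m_k,\psi(W_k)\rangle=(v_k-m_k,\varphi).$$
We split the right side as
$$(v_k-v_{k+1},\varphi)+(v_{k+1}-x^*,\varphi)+(x^*-m_k,\varphi).$$
The last term equals $(x^*-m_k,\psi(W_k))=(m_{k+1}-m_k,\psi(W_k))$. Applying Lemma 8 to the middle term gives
$$J^2\le\big(\|v_{k+1}-v_k\|_2+\|m_{k+1}-m_k\|_2\big)J+D\,\Lambda(\varphi)/\sqrt n. \tag{8}$$

It remains to bound $\Lambda(\varphi)$. For $p\ge1$, the Hermite component of $\psi$ of total degree $p$ is $\int v_k^{(p)}(\sum_ic_iW_{k,i})\,dc$. By (H1), its squared norm is $\omega_p\|v_k^{(p)}\|_2^2$, where $\omega_p=\iint\langle c,c'\rangle^p\,dc\,dc'$. This moment vanishes for odd $p$. For even $p$, since $r=2\ell+1$,
$$\omega_p=\frac{1\cdot3\cdots(p-1)}{r(r+2)\cdots(r+p-2)}=\prod_{i=1}^{\ell}\frac{2i-1}{p+2i-1}.$$
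If $p>2\ell$, the first two factors have product at most $3/p^2$, and each other factor is at most $1/2$. So $p^2\omega_p\le12\cdot2^{-\ell}\le1/n$.

The degree in the first variable is at most the total degree. Treating $p\le2\ell$ and $p>2\ell$ separately, we obtain
$$\Lambda(\varphi)^2\le4\ell^2J^2+D^2/n .$$
Thus (8) gives $J^2\le b_kJ+D^2/n$, where
$$b_k=\|v_{k+1}-v_k\|_2+\|m_{k+1}-m_k\|_2+2\ell D/\sqrt n .$$
It follows that $J^2\le b_k^2+2D^2/n$. By (1) and (2), the sum over $k$ is at most $(12\ell^2+11)D^2$. Since $\ell\ge5$, the lemma follows. ∎

**Proof of Theorem 2(a).** The point $x_k$ minimizes $k\langle\hat g_k,x\rangle+6L\|x-m_k\|^2$ over $\mathcal X$. Both $x_k$ and $u_k$ are $(\mathcal F_k,W_k)$-measurable, and $\hat g_k=\mathbb E[g_k\mid\mathcal F_k,W_k]$. Comparing $x_k$ with $u_k$ and using (7) gives
$$k\,(g_k,x_k)+6L\|x_k-m_k\|_2^2\le k\,(g_k,v_k)+6L\|u_k-m_k\|_2^2 .$$
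For $k\ge2$, split $x_k-x_{k-1}$ through $m_k$ and $m_{k-1}$. Together with $\|x_1-x_0\|\le D$ and (1), this yields
$$\sum_{k=1}^n\|x_k-x_{k-1}\|_2^2\le4D^2+6\sum_{k=1}^n\|x_k-m_k\|_2^2 .$$
Lemmas 6, 7 and 9 now imply
$$A_n\,\mathbb E[f(\bar x_n)-f(x^*)]\le13\,\ell\,n^{3/2}\bar w+(78\ell^2+\ell+4)LD^2 .$$
Finally, $\ell+4\le\ell^2$ and $A_n\ge n^2/2$. ∎

**Proof of Theorem 2(b).** We first treat regular instances. Consider all randomized algorithms with the same order of calls and probes as Algorithm 1. Such an algorithm receives $H=2n+nr$ vectors $y_1,\dots,y_H$. It chooses $q_j\in\mathcal X$ before receiving $y_j$, and outputs $q_{H+1}$. For a probe, $q_j$ is ignored.

Run the algorithm on independent standard Gaussian vectors $y_j$, and let $\nu$ be the law of $(q,y)$. The resulting set $\mathcal A$ of laws consists exactly of those under which each $y_j$ is standard Gaussian and independent of $(q_{1:j},y_{1:j-1})$. Indeed, disintegrating such a law recovers an algorithm. These conditions are linear and weakly closed, and $\mathcal A$ is tight. Hence $\mathcal A$ is convex and weakly compact.

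Under a regular instance $I$, the vector $y_j$ has a density $p_{I,j}(y_j\mid q_j)$ relative to the standard Gaussian measure. This density is continuous in both arguments. The expected error is
$$\operatorname{err}_I(\nu)=\int[f(q_{H+1})-f(x^*)]\prod_{j=1}^Hp_{I,j}(y_j\mid q_j)\,d\nu .$$
It is finite and affine in $\nu$. It is also lower semicontinuous, because the integrand is continuous and nonnegative.

Put $B_I=158\ell^2LD^2/n^2+26\ell\,w(\Sigma)/\sqrt n$. Fix finitely many regular instances and $\epsilon>0$. The vectors $(\operatorname{err}_I(\nu)-B_I)_I$, for $\nu\in\mathcal A$, form a convex set. Suppose none of them has all coordinates below $\epsilon$. A separating hyperplane then gives a prior under which every algorithm has average excess at least $\epsilon$, contradicting part (a).

So the closed sets $\{\nu:\operatorname{err}_I(\nu)\le B_I+\epsilon\}$, over all regular $I$ and all $\epsilon>0$, have the finite intersection property. By compactness, one algorithm satisfies $\operatorname{err}_I\le B_I$ for every regular $I$.

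For an arbitrary instance, add independent $\mathcal N(0,s^2\mathrm{Id})$ noise to every answer and every probe. The instance becomes regular, and its width grows by at most $s\sqrt d\,D$. Choose $s>0$ with $26\ell s\sqrt d\,D/\sqrt n\le2\ell^2LD^2/n^2$. This choice does not depend on the instance, and gives the stated bound. ∎

**Proof of Theorem 4.** We use a smoothed maximum of affine functions, as in [11, 20], and let the noise slow the progress along the chain, in the spirit of [4]. The noise that masks each link is switched on only after the previous link has been found.

**Step 1: the set.** Put
$$\tau=\frac1{16n},\qquad\beta=n+\lceil2\log_2(64nK)\rceil,\qquad B=2^\beta .$$
Choose a prime $q$ between $n\beta/\tau^2$ and $2n\beta/\tau^2$. As in [21], assign to each string $u$ over $[B]$ of length at most $n$ a distinct polynomial over $\mathbb F_q$ of degree below $n\beta$. This is possible because $2B^n\le q^{n\beta}$.

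Let $c(u)\in\mathbb R^{q^2}$ be the indicator of the graph of that polynomial, divided by $\sqrt q$. These are nonnegative unit vectors. The supports of two distinct ones share at most $\tau^2q$ points.

Let $\mathbb R^d$ be the orthogonal sum of $n$ blocks $\mathbb R^{q^2}\otimes\mathbb R^{q^2}$, so that $d=nq^4$. For $\pi\in[B]^n$, define
$$a_t^\pi=c(\pi_{1:t-1})\otimes c(\pi_t)\ \text{ in block }t,\qquad x^\pi=\sum_{t=1}^na_t^\pi,\qquad\mathcal X=\operatorname{conv}\{x^\pi:\pi\in[B]^n\}.$$
The diameter of $\mathcal X$ is at most $\sqrt{2n}$.

Fix $\pi$ and omit it from the notation where possible. Let $Q_t$ be the coordinate projection onto $\operatorname{supp}c(\pi_{1:t-1})\times[q^2]$ in block $t$, and let $Q=\sum_tQ_t$. Put $y_t(x)=\langle a_t,x\rangle$ and $y_0\equiv1$.

For each $x\in\mathcal X$, fix a representation of $x$ as a convex combination of the points $x^{\pi'}$, measurably and independently of $\pi$. Let $\mu_t(x)$ be the total weight of the strings with $\pi'_{1:t}=\pi_{1:t}$. It is nonincreasing in $t$. The bound on intersections of supports gives
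$$\mu_t\le y_t\le\mu_t+\tau^2,\qquad\|Q_tx\|\le\mu_{t-1}+\tau. \tag{9}$$

**Step 2: the instances.** With $\Delta_n$ the probability simplex, let
$$f(x)=\max_{p\in\Delta_n}\Big\{\sum_{t=1}^np_t\big(1-y_t(x)-4\tau t\big)-\frac\tau2\|p\|^2\Big\}.$$
The vectors $a_t$ are orthonormal. So $f$ is convex, and its gradient $\nabla f(x)=-\sum_tp_t(x)a_t$ is $16n$-Lipschitz and has norm at most 1. Here $p(x)$ is the maximizer. If $p_t(x)>0$ and $t\ge2$, comparing coordinates $t$ and $t-1$ in the optimality conditions gives
$$y_{t-1}(x)\ge y_t(x)+3\tau\ge3\tau. \tag{10}$$
Moreover, $f(x^\pi)\le0$ and $f(x)\ge3/4-y_n(x)-\tau/2$. Thus every $x$ with $y_n(x)\le1/2$ has error at least $1/5$.

Let $\chi:\mathbb R\to[0,1]$ be continuously differentiable, zero on $(-\infty,\tau]$ and one on $[2\tau,\infty)$, with $|\chi'|\le2/\tau$. Put $s^2=8K/(n\beta)$ and, for standard Gaussian $\xi\in\mathbb R^d$,
$$F(x,\xi)=f(x)+s\sum_{t=1}^n\chi(y_{t-1}(x))\,\langle\xi,Q_tx\rangle .$$
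Then $\nabla_xF=\nabla f(x)+s\,\Gamma(x)\xi$, where, with $a_0=0$,
$$\Gamma(x)=\sum_{t=1}^n\Big[\chi(y_{t-1})\,Q_t+\chi'(y_{t-1})\,a_{t-1}(Q_tx)^\top\Big]. \tag{11}$$

**Step 3: the envelope.** If $\chi'(y_{t-1})\ne0$, then $\|Q_tx\|\le3\tau$ by (9). The rank-one terms in (11) have orthogonal left vectors and orthogonal right vectors, so $\|\Gamma(x)\|_{\rm op}\le1+6$. Since $\Gamma=Q\Gamma$, the diagonal matrix $\Sigma=49s^2Q$ is an envelope.

To bound its width, take any $\pi'$, and let $j\le n-1$ be the largest index with $\pi'_{1:j}=\pi_{1:j}$. Then
$$Qx^{\pi'}=\sum_{t\le j}a_t+a_{j+1}^{\pi'}+\sum_{t\ge j+2}Q_ta_t^{\pi'} .$$
We bound the expected maximum over $\pi'$ of the inner product of $\xi$ with each part.

- The first part contributes at most $2\sqrt n\le2\sqrt\beta$, by Doob's inequality.
- The second ranges over at most $nB$ unit vectors. It contributes at most $\sqrt{2\ln(nB)}\le2\sqrt\beta$.
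- The third ranges over at most $B^n$ vectors of norm at most $\tau\sqrt n$. It contributes at most $\tau n\sqrt{2\beta}\le\sqrt\beta$.

Therefore $w(\Sigma)\le35s\sqrt\beta\le100\sqrt{K/n}$.

**Step 4: a pure-noise oracle.** Draw $\pi$ uniformly. Let $\mathbb P$ be the joint law of $\pi$ and the run. Let $\mathbb P_0$ be the same law when the oracle returns only $s\,\Gamma(x)\xi$. By (10) and (11), $\Gamma(x)\nabla f(x)=\nabla f(x)$. The true answer is thus $s\,\Gamma(x)(\xi+\nabla f(x)/s)$. Data processing and the chain rule give
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)\le\frac K{2s^2}=\frac{n\beta}{16}. \tag{12}$$

Count the output as query number $K+1$. Say that $x$ *reaches level $t$* if $\mu_t(x)>\tau/2$. If it does not, then (9) gives $y_j(x)\le\tau$ for all $j\ge t$. Only the first $t$ terms of (11) then survive, and these depend only on $\pi_{1:t-1}$.

Fix the algorithm's random seed and all the vectors $\xi$. Suppose the pure-noise run reaches level $t$. Up to and including the first query that does so, its queries agree with those of the run in which (11) is truncated to its first $t$ terms. That truncated run is determined by $\pi_{1:t-1}$. Each of its queries reaches level $t$ for at most $2/\tau$ values of $\pi_t$. So $\pi_t$ lies in a set determined by $\pi_{1:t-1}$, of size at most $32n(K+1)\le\sqrt B$.

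On the event $\mathcal E=\{y_n(\hat x)>1/2\}$, the output reaches every level, by (9). Counting the possible strings gives $\mathbb P_0(\mathcal E)\le B^{-n/2}$.

**Step 5: conclusion.** Data processing gives $\mathbb P(\mathcal E)\ln(1/\mathbb P_0(\mathcal E))\le\ln2+\mathrm{KL}(\mathbb P\|\mathbb P_0)$. By (12) and $\beta\ge13$,
$$\mathbb P(\mathcal E)\le\frac2{n\beta}+\frac1{8\ln2}\le\frac12 .$$
So the expected error is at least $1/10$ for some $\pi$.

Dilating the variable changes neither the width nor the product of smoothness and squared diameter, which is at most $32n^2$. Dilate by $D/\sqrt{2n}$, and multiply $F$ by
$$\min\Big\{\frac{LD^2}{32n^2},\ \frac{w}{100}\sqrt{\frac nK}\Big\}.$$
The resulting instances have the required parameters, and the stated bound follows. ∎

### Proof of Proposition 1 and Corollaries

**Proof of Proposition 1.** Take $f(x)=-\langle\theta,x\rangle$ with $\theta\sim\mathcal N(0,\Sigma/K)$. Whatever the queries are, the posterior mean $\hat\theta$ after $K$ calls has law $\mathcal N(0,\Sigma/(2K))$. Hence
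$$\mathbb E\langle\theta,\hat x\rangle=\mathbb E\langle\hat\theta,\hat x\rangle\le w(\Sigma)/\sqrt{2K},$$
while $\mathbb E\max_{x\in\mathcal X}\langle\theta,x\rangle=w(\Sigma)/\sqrt K$. ∎

**Proof of Corollary 3.** The matrix $\Sigma=\kappa^2\Sigma(x_0)$ is an envelope of width $\kappa\,w(\Sigma(x_0))$. If $G$ and $G'$ are two calls at $x_0$, then $\kappa(G-G')/\sqrt2$ is a probe. The algorithm of Theorem 2(b) therefore needs $2n+2nr=4n(\ell+1)$ calls. Take the largest $n$ for which this is at most $K$. Then $n\ge2$, $\ell=O(\log K)$ and $n=\Omega(K/\log K)$. Substituting into Theorem 2(b) gives the bound. ∎

**Proof of Corollary 5.** For the lower bound, apply Theorem 4 with $n=\lfloor N/40\rfloor$. The error exceeds $\varepsilon$ whenever $K<10^{-6}nM$.

For the upper bound we use acceleration with inexact gradients [7]. Let $G_k$ be the average of $b$ calls at $\underline x_k$, and set $x_k=\Pi_{\mathcal X}(x_{k-1}-kG_k/(2L))$. The projection inequality gives
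$$k\langle G_k,x_k-x^*\rangle+L\|x_k-x_{k-1}\|^2\le L\|x_{k-1}-x^*\|^2-L\|x_k-x^*\|^2 .$$
Also $\mathbb E\langle g_k-G_k,x_k-x^*\rangle\le w/\sqrt b$. By Lemma 6, the error after $n$ iterations is at most $2LD^2/n^2+w/\sqrt b$. The choices $n=\lceil2N\rceil$ and $b=\lceil4M\rceil$ give error at most $\varepsilon$ with $O(NM)$ calls.

The statement for stationary noise is Corollary 3 with $\kappa=1$. ∎
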